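# Classifying Compact Substationary Sets of Regular Multiobjective Problems with Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth unconstrained problem with $k\ge2$ objectives which satisfies the usual rank and transversality conditions, the substationary points form a $(k-1)$-dimensional manifold whose faces belong to the subproblems. We determine which compact manifolds with faces in $\mathbb R^n$ arise in this way when $n\ge 2k+1$. They are exactly the stably parallelizable ones. For coercive objectives, there is exactly one further condition: an integer degree must equal one. The Kuhn–Tucker multipliers can be prescribed up to an arbitrarily small error. In the coercive case, every admissible diffeomorphism type is also attained by polynomials and by $C^1$-small perturbations of one convex quadratic problem. In particular, for $k\ge3$, a connected substationary set can be noncontractible in a way that persists under perturbation.

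**Key Words.** Multiobjective optimization, substationary points, manifolds with corners, immersion theory, subdivision algorithms.

## 1. Introduction

When several objectives $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ are minimized together, the answer is a set. Global methods based on gradients approach it through the set $\mathcal S$ of substationary (or Pareto critical) points. These methods cover $\mathcal S$ by boxes, trace it by continuation, or fit a simplex to it. It is therefore natural to ask which shapes $\mathcal S$ can have.

The local answer is classical. By the theory begun by Smale (Ref. 1), $\mathcal S$ is typically a stratified set of dimension $k-1$, and a manifold with corners if $n$ is large enough. Its boundary is formed by the substationary sets of problems with fewer objectives; see Refs. 2–5.

Global descriptions rely mostly on convexity. Efficient sets of closed convex sets are contractible (Ref. 6), and the Pareto set of a smooth strongly convex problem is a simplex under a rank condition (Ref. 7). Without convexity, Dellnitz, Schütze, and Hestermeyer (Ref. 8) treated $\mathcal S$ as the attractor of a descent iteration. Their Corollary 3.2, restated in Ref. 9, asserts that the subdivision algorithm converges to $\mathcal S$ whenever $\mathcal S$ is bounded and connected. In their Remark 3.1, they infer that such a set is homotopically trivial, and in particular that it is not a circle if $k=2$. The inverse question of finding objectives for given points and multipliers was studied computationally in Ref. 10.

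In this article, we find all global restrictions on a compact set $\mathcal S$, for regular problems with $n\ge2k+1$. The tangent bundle of $\mathcal S$ must be stably trivial. If the objectives are coercive, the multiplier map must also have degree one. Conversely, every compact embedded manifold with faces which has these properties is *equal* to a substationary set, and its faces are equal to those of the subproblems. For regular coercive problems, the exclusion of the circle in Ref. 8 is thus correct, but three objectives already produce every compact orientable surface with boundary. If the manifold is connected and has boundary, all of it except a thin collar can be made to consist of local Pareto points.

Necessity follows from standard arguments. The difficulty in the converse is to avoid additional substationary points. We start from the fact that, in one variable, every vector field is a gradient. We join the given manifold to the simplex of weights $\Delta$ by a cobordism and immerse this cobordism into $\Delta\times\mathbb R$. The problem can then be solved along the lines in the last variable. Finally, we separate the sheets of the immersion by further variables, in which each sheet becomes the floor of a narrow valley.

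The weighted sums of the objectives form a generating family in the sense of symplectic geometry, and the closest earlier constructions known to us come from that field. Giroux and Latour (see Ref. 11) characterized the Lagrangian immersions which have a generating family, without control at infinity. Families with such control are studied in Ref. 12, and surgery on them in Ref. 13. Our valleys follow Laudenbach's reduction of the cancellation of critical points to one variable (Ref. 14). The immersion theorem that we use is due to Poénaru and Phillips (Refs. 15–17).

The article is organized as follows. Section 2 collects definitions and tools. Section 3 states the classification and reduces it to the existence of one family of functions, which is constructed in Section 4. Section 5 contains examples and a consequence for subdivision algorithms.

## 2. Theoretical Background

Throughout, $k\ge2$ and smooth means $C^\infty$. We put
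$$H=\Big\{\alpha\in\mathbb R^k:\sum_i\alpha_i=1\Big\},\qquad \Delta=\{\alpha\in H:\alpha\ge0\}.$$
For $\emptyset\ne I\subset\{1,\dots,k\}$, let $\Delta_I$ be the face on which $\alpha_i=0$ for all $i\notin I$. The relative interior of a simplex $\sigma$ is denoted by $\sigma^\circ$.

### 2.1. Manifolds with Faces

**Definition 2.1.** Cf. Ref. 18. A *manifold with $k$ faces* is a compact smooth $(k-1)$-manifold $M$ with corners, together with subsets $\partial_iM=\{\rho_i=0\}$, $i=1,\dots,k$. Here, the $\rho_i\ge0$ are smooth, and those vanishing at any given point are the boundary coordinates of a chart at that point. We put
$$M_I=\bigcap_{i\notin I}\partial_iM .$$
Diffeomorphisms are required to preserve each $\partial_iM$. A *face map* is a continuous map $a:M\to\Delta$ with $a_i=0$ on $\partial_iM$ for every $i$.

Neither $M$ nor its faces need be connected, and faces may be empty. No point lies in all $k$ faces, so $a_i=\rho_i/\sum_j\rho_j$ defines a face map. Any two face maps are linearly homotopic as maps $(M,\partial M)\to(\Delta,\partial\Delta)$. Hence they have the same degree once $M$ is oriented. For each $i$, this degree is the number of points of the finite set $M_{\{i\}}$, counted with signs.

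**Definition 2.2.** $M$ has *degree one* if its face maps have degree one for some orientation of $M$.

A *stable framing* of an $r$-manifold $V$ is a bundle isomorphism $TV\oplus\mathbb R^s\to V\times\mathbb R^{r+s}$, where $s$ may be increased at will. If one exists, $V$ is *stably parallelizable*. The differential $dj$ of an immersion $j:V\to\mathbb R^r$ is an example.

### 2.2. Regular Problems

For a smooth map $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$, put
$$\Lambda_F(\alpha,x)=\sum_{i=1}^k\alpha_i\nabla f_i(x).$$
A point $x$ is *substationary* if $\Lambda_F(\alpha,x)=0$ for some $\alpha\in\Delta$. The set of these points is $\mathcal S$. The corresponding set for the objectives $f_i$, $i\in I$, is $\mathcal S_I$. The problem is *coercive* if every $f_i(x)\to\infty$ as $|x|\to\infty$.

A point $x$ is a *local Pareto point* if no nearby $y$ satisfies $F(y)\le F(x)$ componentwise and $F(y)\ne F(x)$. Every strict local minimizer of a sum $\sum\alpha_if_i$ with $\alpha\in\Delta$ is such a point.

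**Definition 2.3.** A smooth map $\Psi:\Delta\times\mathbb R^m\to\mathbb R^m$ is *face-regular* if $0$ is a regular value of its restriction to each $\Delta_I^\circ\times\mathbb R^m$. The problem $F$ is *regular* if $\Lambda_F$ is face-regular and $\operatorname{rank}DF=k-1$ on $\mathcal S$.

**Remark 2.1.** If $n\ge2k-3$, then $F+A$ is regular for almost every linear map $A$; cf. Refs. 1 and 7. This follows from parametric transversality, since the matrices of rank at most $k-2$ have codimension $2(n-k+2)>n$. Thus, regular problems are the typical ones in our range of dimensions.

A compact zero set of a face-regular map is a manifold with $k$ faces, with $\rho_i=\alpha_i$. If $F$ is regular, the rank condition gives each $x\in\mathcal S$ a unique multiplier $\alpha(x)$. It also excludes nonzero tangent vectors $(\dot\alpha,0)$ to $\Lambda_F^{-1}(0)$. Hence, if $\mathcal S$ is compact, the projection of this zero set to $\mathbb R^n$ is an embedding. So $\mathcal S$ is a manifold with $k$ faces, and the two meanings of $\mathcal S_I$ agree.

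**Lemma 2.1.** Consider smooth maps $\Delta\times\mathbb R^m\to\mathbb R^m$ whose zeros lie in $\Delta\times B$, for a fixed closed ball $B$.

(a) Face-regularity is an open condition in the $C^1$ norm on $\Delta\times B$.

(b) The zero sets of a smooth path of face-regular maps are related by diffeomorphisms depending smoothly on the parameter.

**Proof.** (a) Suppose that $\Psi^\nu\to\Psi$, with $\Psi$ face-regular. A sequence of zeros of the $\Psi^\nu$ over $\Delta_I^\circ$ has a subsequence converging to a zero of $\Psi$ over some $\Delta_J^\circ$, $J\subset I$. Along this subsequence, the derivatives are eventually onto, even when restricted to the directions of $\Delta_J\times\mathbb R^m$.

(b) On the total zero set, the parameter is a proper function and a submersion on every face. Use a partition of unity to lift the unit vector field of the parameter interval to a field tangent to all faces, and integrate. $\square$

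The rank condition is open as well. Let $F$ be regular with $\mathcal S$ in the interior of $B$. Then every problem which is $C^2$-close to $F$ on $B$, and has no substationary points outside $B$, is regular and has a diffeomorphic substationary set.

### 2.3. Immersions and Embeddings

**Theorem 2.1.** See Refs. 15–16 and Ref. 17, Section 7.2. Let the $r$-manifold $V$ be obtained from a closed subset $V_0$, which is empty or a submanifold of codimension zero, by attaching a collar and finitely many handles of index less than $r$. Let $Y\subset\mathbb R^r$ be open and convex, and let $j_0:V\to Y$ be smooth and an immersion near $V_0$. Let $\varphi$ be a stable framing which equals $dj_0$ near $V_0$. Then there is an immersion $j:V\to Y$, equal to $j_0$ on $V_0$, such that $dj$ is stably homotopic to $\varphi$ relative to $V_0$.

The theorem is usually stated for a framing of $TV$ itself. The stable version follows because $\pi_i(O(r+s),O(r))=0$ for $i<r$, so that $\varphi$ can be deformed, handle by handle, to such a framing.

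We use two further standard facts of differential topology; see e.g. Ref. 19.

(T1) A compact $r$-dimensional cobordism, possibly between manifolds with boundary, can be built from its incoming end without $r$-handles if each of its components meets the outgoing end.

(T2) If $n\ge2d+3$, any two embeddings of a compact $d$-manifold into $\mathbb R^n$ differ by a compactly supported diffeomorphism of $\mathbb R^n$.

For manifolds with corners, (T2) is applied to a slightly larger manifold with smooth boundary.

## 3. Classification of Substationary Sets

We say that $F$ *realizes* an embedded manifold with faces $M\subset\mathbb R^n$ if $\mathcal S_I=M_I$ for every nonempty $I$. In particular, $\mathcal S=M$.

**Theorem 3.1.** Let $n\ge2k+1$, and let $M\subset\mathbb R^n$ be a smoothly embedded manifold with $k$ faces.

(a) $M$ is realized by a regular problem if and only if it is stably parallelizable.

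(b) $M$ is realized by a regular coercive problem if and only if it is stably parallelizable and has degree one.

In both cases, either one of the following properties can be achieved in addition.

(C1) For a given face map $a_0$ and a given $\delta>0$, the multipliers satisfy $|\alpha(x)-a_0(x)|<\delta$ on $M$.

(C2) A given compact $(k-1)$-dimensional submanifold $L\subset M\setminus\partial M$, each component of which has nonempty boundary, consists of local Pareto points.

If only the diffeomorphism type is prescribed, the objectives can be chosen in a special form. Identify $\mathbb R^n$ isometrically with $H\times\mathbb R^{n-k+1}$, and let $c_1,\dots,c_k$ be the vertices of $\Delta$.

**Theorem 3.2.** Let $n\ge2k+1$, and let $M$ be a stably parallelizable manifold with $k$ faces and of degree one. Each of the following classes contains a regular coercive problem with $\mathcal S$ diffeomorphic to $M$:

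(a) the problems for which all $f_i(x)-|x-(c_i,0)|^2$ have compact support and $C^1$ norm less than a given positive number;

(b) the polynomial problems with $\langle x,\nabla f_i(x)\rangle>0$ for all $i$ and all large $|x|$.

Both theorems rest on the next result, which is proved in Section 4.

**Proposition 3.1.** Let $M$ be a stably parallelizable manifold with $k$ faces and of degree one, and let $\ell\ge k+1$. There is a smooth function $G:H\times\mathbb R^{1+\ell}\to\mathbb R$ with the following properties:

(i) $G(\alpha,z)-|z|^2$ has compact support;

(ii) $\nabla_zG$ is face-regular on $\Delta\times\mathbb R^{1+\ell}$;

(iii) there is a diffeomorphism $m\mapsto(p(m),z(m))$ of $M$ onto its zero set there.

Given $a_0,\delta$ as in (C1), one can achieve $|p-a_0|<\delta$. Alternatively, given $L$ as in (C2), one can achieve that $\nabla_z^2G(p(m),z(m))$ is positive definite for $m\in L$.

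**Proof of Theorems 3.1 and 3.2.**

*Necessity.* The manifold $\mathcal S\cong\Lambda_F^{-1}(0)$ is a regular zero set of an $\mathbb R^n$-valued map on $\Delta\times\mathbb R^n$. Hence $T\mathcal S\oplus\mathbb R^n$ is trivial, and $\mathcal S$ inherits an orientation.

Let $\alpha\in\Delta^\circ$ be a regular value of the multiplier map. Its preimages are the critical points of $f_\alpha=\sum\alpha_if_i$. They are nondegenerate, and their local degrees are $\operatorname{sign}\det\nabla^2f_\alpha$, up to one common sign. The sum of these signs is the Brouwer degree of $\nabla f_\alpha$ on a large ball. For a coercive function with a bounded set of critical points, this degree is one (Ref. 20).

*Construction of the objectives.* Let $M$ be stably parallelizable and of degree one. Take $G$ from Proposition 3.1 with $\ell=n-k$. For $x=(\beta,z)\in H\times\mathbb R^{1+\ell}$ and $\varepsilon>0$, define
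$$f_i(\beta,z)=|\beta-c_i|^2+\varepsilon^2G(\beta,z/\varepsilon).\tag{1}$$
The difference from $|x-(c_i,0)|^2$ has compact support and $C^1$ norm $O(\varepsilon)$. After division of its second component by $\varepsilon$, the map $\Lambda_F(\alpha,\beta,\varepsilon z)$ becomes
$$\Psi_\varepsilon(\alpha,\beta,z)=\big(2(\beta-\alpha)+\varepsilon^2\nabla_\beta G(\beta,z),\ \nabla_zG(\beta,z)\big).$$

By (i), the zeros of $\Psi_\varepsilon$ are bounded uniformly for $0\le\varepsilon\le1$. By (ii) and (iii), $\Psi_0$ is face-regular, with zero set $\{(p(m),p(m),z(m)):m\in M\}$. By Lemma 2.1, $\Psi_\varepsilon$ is face-regular for small $\varepsilon$, and its zero set is parametrized by $M$ within distance $O(\varepsilon)$ of this parametrization.

The differences $\nabla f_i-\nabla f_k=2(c_k-c_i,0)$, $i<k$, are linearly independent. So the rank condition holds, and $F$ is regular. This proves Theorem 3.2(a).

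The multiplier at the point corresponding to $m$ is $p(m)+O(\varepsilon)$. The Hessian of the weighted sum at that point is
$$\begin{pmatrix}2\,\mathrm{Id}&0\\0&\nabla_z^2G(p(m),z(m))\end{pmatrix}+O(\varepsilon).$$
For small $\varepsilon$, the two alternatives in Proposition 3.1 therefore give (C1) and (C2), respectively, on this copy of $M$.

*Sufficiency in Theorem 3.1(b).* Since $n\ge2(k-1)+3$, (T2) extends the diffeomorphism $M\to\mathcal S$ to a compactly supported diffeomorphism $h$ of $\mathbb R^n$. We have
$$\Lambda_{F\circ h}(\alpha,x)=Dh(x)^T\Lambda_F(\alpha,h(x)).$$
Thus, $F\circ h$ is regular and coercive and realizes $M$. Multipliers and local Pareto points are preserved.

*Sufficiency in Theorem 3.1(a).* Orient $M$ and choose an open ball $B\supset M$. Outside $\overline B$, place disjointly a copy of $\Delta$ and an oppositely oriented copy of $M$. The union of the three pieces is stably parallelizable and has degree one, so it is realized by a regular problem. Compose this problem with a diffeomorphism $\mathbb R^n\to B$ which is the identity near $M$. The result realizes $M$ and retains (C1) or (C2).

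*Theorem 3.2(b).* For the problem (1), choose $R$ such that $\langle x,\nabla f_i\rangle>0$ for $|x|\ge R$. Approximate $f_i$ in $C^2$ on $\{|x|\le2R\}$ by a polynomial $P_i$, so closely that $\langle x,\nabla P_i\rangle>0$ for $R\le|x|\le2R$. Put
$$\tilde f_i(x)=P_i(x)+\big(2|x|/3R\big)^{2N}.$$
As $N\to\infty$, the last term tends to zero in $C^2$ on $\{|x|\le R\}$. Its radial derivative is nonnegative and, for large $N$, dominates that of $P_i$ on $\{|x|\ge2R\}$. Hence $\tilde f_i$ is coercive and $\langle x,\nabla\tilde f_i\rangle>0$ for $|x|\ge R$. There are no substationary points in that region, and the observation after Lemma 2.1 completes the proof. $\square$

## 4. Construction of the Family

In this section, we prove Proposition 3.1. Orient $M$ so that its degree is one.

### 4.1. A Cobordism over the Simplex

**Preparation.** Let $a_0$ be the given face map, or any face map if none is given. Approximate its $i$th component by a smooth function $\tilde a_i\ge0$ which vanishes near $\partial_iM$. For small $\eta>0$, the formula
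$$a_i=(\tilde a_i+\eta\rho_i)\Big/\sum_j(\tilde a_j+\eta\rho_j)$$
defines a smooth face map. It can be taken within $\delta/2$ of $a_0$, and $a_i$ is a defining function of $\partial_iM$.

Extend $M$ slightly to a manifold $M^+$ without boundary, and extend $a$ so that $a^{-1}(\Delta)=M$. After restriction, $a:M^+\to U$ is proper, where $U\subset H$ is a small open convex neighborhood of $\Delta$. The orientation and a stable framing extend to $M^+$. The map $a$ has degree one, so it is onto.

Choose a linear triangulation $\mathcal T$ of $\Delta$ such that $a$ is transversal to $\sigma^\circ$ for all $\sigma\in\mathcal T$. Unless (C1) is required, let $\mathcal T$ consist of the faces of $\Delta$.

For (C1), take a triangulation of mesh less than $\delta/2$, and move each vertex slightly within the smallest face of $\Delta$ containing it. If $\sigma^\circ\subset\Delta_I^\circ$, a point of $\sigma^\circ$ depends on the vertices and on its barycentric coordinates through a submersion into $\Delta_I^\circ$. Since $a$ is transversal to $\Delta_I^\circ$, almost every choice of vertices has the required property.

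**Lemma 4.1.** There are a stably parallelizable $k$-manifold $W$ with boundary $M^+\sqcup U$ and a smooth proper map $p:W\to U$ with the following properties.

(a) On collars of $M^+$ and of $U$, the map $p$ is the collar projection followed by $a$ and by the identity, respectively.

(b) $p$ is transversal to $\sigma^\circ$ for all $\sigma\in\mathcal T$.

**Proof.** Let $\lambda:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For $\alpha^*\in\Delta^\circ$, put
$$W_0=\big\{(m,\alpha,s)\in M^+\times U\times[0,1]:\ a(m)=(1-\lambda(s))\alpha+\lambda(s)\alpha^*\big\},$$
and let $p(m,\alpha,s)=\alpha$. This map is proper.

For almost every $\alpha^*$, the defining equation is regular, also when $\alpha$ is restricted to any $\sigma^\circ$. Where $\lambda=0$, this follows from the choice of $\mathcal T$. Where $\lambda>0$, it follows from parametric transversality in $\alpha^*$. So $W_0$ is a $k$-manifold satisfying (b). It has trivial normal bundle in $M^+\times U\times[0,1]$, and is therefore oriented and stably parallelizable.

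Near $s=0$, it is a collar of $M^+$. Near $s=1$, it is a collar of $a^{-1}(\alpha^*)\times U$. These copies of $U$ are oriented according to the local degrees of $a$, whose sum is one. Glue all but one of them in oppositely oriented pairs, by the identity of $U$. Since $U$ is contractible and the orientations match, a stable framing compatible with the orientation can be adjusted to extend over the seams. The result is $W$. $\square$

We call the boundary part $U$ the *bottom* of $W$. For $\sigma\in\mathcal T$, the set $W_\sigma=p^{-1}(\sigma)$ is a compact manifold with corners of dimension $\dim\sigma+1$. Its boundary consists of three parts: the nonempty set $M_\sigma=a^{-1}(\sigma)$, the copy of $\sigma$ in the bottom, and $p^{-1}(\partial\sigma)$. We also write $W_\Delta=p^{-1}(\Delta)$.

**Remark 4.1.** For a fixed $\sigma$, write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is the orthogonal projection onto the affine hull of $\sigma$. Write $p=p'+p''$ accordingly. Transversality to $\sigma^\circ$ means that $p''$ is a submersion along $p^{-1}(\sigma^\circ)$.

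Suppose that $\alpha'$ ranges over a compact convex set $C\subset\sigma^\circ$ and that $|\alpha''|$ is sufficiently small, depending on $C$. Then $\alpha\in U$, and $\alpha$ can lie in $\tau^\circ$ only if $\tau\supset\sigma$. In that case, it does so exactly when $\alpha''$ lies in a certain relatively open cone $K_\tau$.

Consequently, we may change $p'$ within $C$, in a region where $|p''|$ is this small, without affecting any $W_\tau$ or any transversality condition.

**Lemma 4.2.** In Lemma 4.1, one can achieve that every component of every $W_\sigma$ meets $M_\sigma$.

**Proof.** We treat the simplices in order of increasing dimension. Put $r=\dim\sigma+1$, and suppose that a component of $W_\sigma$ misses $M_\sigma$. Choose an interior point $w_-$ of this component, and an interior point $w_+$ of a component which meets $M_\sigma$.

Take small disjoint charts $(u,v)\in\mathbb R^r\times\mathbb R^{k-r}$ of $W$, centered at $w_\pm$, with $v=p''$. Regard them as lying in the hyperplanes $s=\pm1$ of $(s,u,v)$-space. After reflecting $u_1$ in one chart if necessary, they are oriented as the boundary of the slab $|s|\le1$. Replace them by the hypersurface
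$$s^2=\gamma(|u|^2+|v|^2).\tag{2}$$
Here, $\gamma$ is smooth, $\gamma(0)<0$, $\gamma'>0$ on $[0,\eta)$, and $\gamma=1$ on $[\eta,\infty)$, for a small $\eta>0$.

This is an oriented surgery on two points. Its trace is orientable and has the homotopy type of $W$ with a $1$-cell attached. A stable framing compatible with the orientation extends over this cell, so the new manifold is stably parallelizable.

Let $p'_\pm$ denote the old map $p'$ in the two charts. On (2), define
$$p''=v,\qquad p'=\tfrac{1+s}{2}\,p'_+(u,v)+\tfrac{1-s}{2}\,p'_-(u,v).$$
The map $v$ is a submersion on (2) except where $s=0$ and $u=0$. At such a point, $v\neq0$ and the image of its differential is $v^\perp$. A cone $K_\tau$ containing $v$ has $v$ as a tangent vector. By Remark 4.1, property (b) persists.

Only the sets $W_\tau$ with $\tau\supset\sigma$ have changed. In $W_\sigma$, the two components have been replaced by their connected sum. This sum is connected if $r\ge2$. If $r=1$, then $W_\sigma$ has only one point in the bottom, so the component missing $M_\sigma$ was a circle, and the sum is again connected. Finitely many such steps prove the lemma. $\square$

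### 4.2. Immersion of the Cobordism

**Lemma 4.3.** One can change $p$ on a compact set, and choose a smooth function $t:W\to[0,\infty)$, such that the following statements hold.

(a) All sets $W_\sigma$ are unchanged, and $p$ and $p|_{M^+}$ remain transversal to all $\sigma^\circ$.

(b) The map $j=(p,t)$ is the identity on a collar of the bottom, and $t>0$ off the bottom.

(c) $j$ is an immersion near $W_\Delta$.

(d) If (C2) is required, the vector field $\partial_t$ pulled back by $j$ points strictly out of $W$ along $L$.

**Proof.** Start with any $t$ satisfying (b). Since $U$ is contractible, there is a stable framing $\varphi$ of $W$ which equals $dj$ near the bottom.

We treat the simplices in order of increasing dimension. Let $A$ be the union of the bottom and the sets $W_\tau$ already treated. The induction hypothesis is that $j$ is an immersion near $A$ and that $\varphi=dj$ there.

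Let $\sigma$ be the next simplex, and put
$$r=\dim\sigma+1,\qquad V=W_\sigma\setminus A,\qquad Y=\sigma^\circ\times(0,\infty).$$
Thus, $V$ is an $r$-manifold with boundary $M\cap p^{-1}(\sigma^\circ)$. The map $j_\sigma=(p',t):V\to Y$ is an immersion near $A$.

Choose a complement of $TV$ in $TW|_V$ which equals $\ker d(p',t)$ near $A$, and trivialize it by $dp''$. Then $\varphi$ becomes a stable framing of $V$ which equals $dj_\sigma$ near $A$.

Let $V_0\subset V$ be a thin closed collar of the removed boundary part $A\cap W_\sigma$, with corners rounded. By Lemma 4.2 and (T1), $V$ is built from $V_0$ by handles of index less than $r$. Theorem 2.1 gives an immersion $\tilde\jmath:V\to Y$ such that $\tilde\jmath-j_\sigma$ has compact support. Moreover, $d\tilde\jmath$ is stably homotopic to $\varphi$ by a homotopy with compact support.

Let $\pi$ be the projection of a tubular neighborhood of $V$. Let $\theta$ be a cutoff function in the normal direction, with $0\le\theta\le1$ and $\theta=1$ near $V$. Keep $p''$, and replace $(p',t)$ by
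$$(p',t)+\theta\cdot(\tilde\jmath-j_\sigma)\circ\pi .$$
If the neighborhood is thin, the change has compact support disjoint from $A$. On this support, the old and new values lie in a fixed compact convex subset of $Y$. Hence (b) persists, and so does (a), by Remark 4.1.

Along $V$, the new differential $dj$ is block triangular, with diagonal blocks $d\tilde\jmath$ and the identity. It is therefore invertible, and homotopic to $\varphi$ by a homotopy with compact support in $V$. By homotopy extension, we deform $\varphi$ so that it equals $dj$ near $A\cup W_\sigma$. This completes the induction.

For (d), recall that in this case $\mathcal T$ consists of the faces of $\Delta$. We insert one step before treating $\sigma=\Delta$. Enlarge $L$ slightly, and let $s\le0$ be a collar coordinate of $M^+$ in $W$. Through $TW|_L=TL\oplus\mathbb R\partial_s$, the framing $\varphi$ is a stable framing of $L$. By (T1) and Theorem 2.1, it is homotopic to the differential of an immersion $i:L\to\Delta^\circ$.

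By convex interpolation in $\Delta^\circ\times(0,\infty)$, change $j$ to $(i,1+s)$ near a thin collar $L\times[-\eta,0]$. Deform $\varphi$ to equal $dj$ there, and add this collar to $V_0$. No component of $M$ is contained in $L$, so every component of $V\setminus V_0$ still meets $M$. Thus (T1) applies, and the last step goes through with $j$ fixed on this collar. There, $\partial_t=\partial_s$ points outward. $\square$

By (a), the points $p(m)$ and $a(m)$ lie in the same simplices of $\mathcal T$, for every $m\in M$. Hence $M\cap p^{-1}(\Delta_I)=M_I$, and $|p-a_0|<\delta$ on $M$ in case (C1).

Since $p$ is proper, we may shrink $U$ so that $j$ is an immersion on all of $W=p^{-1}(U)$, and so that $t$ is bounded away from zero off the collar in (b). After multiplication of $t$ by a constant, $j$ maps $\{t\le3\}$ diffeomorphically onto $U\times[0,3]$, and $t>3$ on $M^+$.

Attach $U\times(-\infty,0]$ to the bottom, and call the result $D$. Then attach a thin open outer collar to $\partial D=M^+$, on which $t>3$. We obtain a manifold $\widehat W\supset D$ without boundary and a local diffeomorphism
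$$j=(p,t):\widehat W\to U\times\mathbb R .$$

### 4.3. From the Immersion to the Function

**One Variable.** We first find a function on $\widehat W$ whose $t$-derivative vanishes, over $\Delta$, exactly on $M$. It will be $t^2-b$, where $b\geq 0$. Choose a smooth function $\rho:\widehat W\to(-1,1)$ with $D=\{\rho\ge0\}$ and with $0$ as a regular value.

**Lemma 4.4.** There is a smooth function $b\ge0$ with compact support in $\widehat W$ such that
$$\{2t-\partial_tb=0\}\cap p^{-1}(\Delta)=M,\qquad 2t-\partial_tb=-\rho\ \text{ near }M.$$

**Proof.** The function $2t+\rho$ is positive on $\{t\ge0\}$. Multiply it by a cutoff function with values in $[0,1]$ which equals $1$ near $W_\Delta$ and has compact support in $\{2t+\rho>0\}$. Call the product $\kappa$; thus $\kappa\ge0$. Over $\Delta$, we have
$$\kappa>2t\ \text{ in the interior of }D,\qquad \kappa<2t\ \text{ outside }D,$$
and $\kappa=2t+\rho$ near $M$. Hence it suffices to find a compactly supported $b\ge0$ with
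$$\partial_tb\le\kappa\ \text{ everywhere},\qquad \partial_tb=\kappa\ \text{ near }D.\tag{3}$$

Let $w\in\operatorname{supp}\kappa$. The forward trajectory of $\partial_t$ through $w$ contains points outside $D$, because $D\cap p^{-1}(p(w))\cap\{t\ge t(w)\}$ is compact. The map $j$ is injective on a compact segment of this trajectory, and hence near it.

Therefore, $w$ has a neighborhood which $j$ identifies with a product $O\times(t_0,t_3)$, where
$$t_0<t(w)<t_1<t_2<t_3$$
and $O\times(t_1,t_3)$ is disjoint from $D$. A partition of unity gives a finite sum $\kappa=\sum_\nu\kappa_\nu$, where each $\kappa_\nu\ge0$ has compact support in the part $O\times(t_0,t_1)$ of such a neighborhood. In that neighborhood, put
$$b_\nu(\alpha,t)=\theta_\nu(t)\int_{t_0}^t\kappa_\nu(\alpha,s)\,ds .$$
Here, $\theta_\nu$ is smooth and nonincreasing, equal to $1$ for $t\le t_2$ and to $0$ near $t_3$.

Each $b_\nu$ is nonnegative and compactly supported. The difference $\partial_tb_\nu-\kappa_\nu$ is nonpositive and has compact support outside $D$. Thus, $b=\sum_\nu b_\nu$ satisfies (3). $\square$

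**Separation of the Sheets.** The pairs $w\ne w'$ with $j(w)=j(w')$ form a $k$-dimensional manifold, on which $t>3$. Embed $\widehat W$ into a Euclidean unit ball by a map $\iota$. Since $\ell>k$, parametric transversality shows that almost every linear map $E$ with values in $\mathbb R^\ell$ satisfies $E\iota(w)\ne E\iota(w')$ for all these pairs.

Choose such an $E$ of norm less than $1/2$, and multiply $E\iota$ by a cutoff function of $t$ which equals $0$ for $t\le2$ and $1$ for $t\ge3$. This gives a smooth map $e:\widehat W\to\mathbb R^\ell$ such that
$$|e|<1/2,\qquad e=0\ \text{ for }t\le2,\qquad (j,e)\ \text{ is injective}.$$

Let $\Omega$ be a relatively compact open neighborhood of $W_\Delta\cup\operatorname{supp}b$. Since $j$ is locally injective, the pairs above which lie in $\overline\Omega\times\overline\Omega$ form a compact set. So there is $\mu\in(0,1/4)$ with $|e(w)-e(w')|>4\mu$ for all of them. Hence
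$$(w,\eta)\mapsto\big(p(w),\,t(w),\,e(w)+\eta\big),\qquad w\in\Omega,\quad \eta\in\mathbb R^\ell,\quad|\eta|<2\mu,\tag{4}$$
is a diffeomorphism onto an open set $T\subset H\times\mathbb R\times\mathbb R^\ell$.

**The Background Function.** Choose smooth functions $\zeta,\omega,\chi$ with values in $[0,1]$ as follows:

- $\zeta$ has compact support in $(1,\infty)$ and equals $1$ on $[2,\sup_\Omega t]$;
- $\omega$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$;
- $\chi(0)=1$, $\chi'<0$ on $[0,\mu^2)$, and $\chi=0$ on $[\mu^2,\infty)$.

Write $z=(t,y)\in\mathbb R\times\mathbb R^\ell$, and put
$$G_0(t,y)=t^2+\big(1-\zeta(t)\,\omega(|y|^2)\big)|y|^2 .$$
Then $G_0=|z|^2$ outside a compact set, and
$$\nabla_yG_0=2y\,\big(1-\zeta\omega-\zeta\omega'|y|^2\big).$$
If this vanishes with $y\neq0$, then $\zeta(t)=1$. Hence $\zeta'(t)=0$ and $\partial_tG_0=2t>0$. For $y=0$, we also have $\partial_tG_0=2t$. So the origin is the only critical point of $G_0$.

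**Proof of Proposition 3.1.** Define
$$G(\alpha,t,y)=G_0(t,y)-\sum_{w\in j^{-1}(\alpha,t)}b(w)\,\chi\big(|y-e(w)|^2\big).\tag{5}$$
The sum is smooth, since $j$ is a local diffeomorphism and $b$ has compact support. Its support is a compact subset of $T$. Moreover, $\Delta\times\{0\}\subset T$. Thus, over $\Delta$, the map $\nabla_zG$ has no zeros outside $T$.

In $T$, we use the local coordinates $(\alpha,t,\eta)$ given by (4). They preserve $\alpha$, so they affect neither the zeros of $\nabla_zG$ nor face-regularity. At most one term of the sum in (5) is nonzero. Also, $|y|<1$, and at each point either $e=0$ or $\zeta=1$. Therefore,
$$G=t^2+(1-\zeta(t))|\eta|^2-b\,\chi(|\eta|^2),$$
and
$$\nabla_\eta G=2\eta\,(1-\zeta-b\chi'),\qquad \partial_tG=2t-\zeta'|\eta|^2-\chi\,\partial_tb.\tag{6}$$

Suppose that $\nabla_\eta G=0$ and $\eta\ne0$. Both $1-\zeta$ and $-b\chi'$ are nonnegative, so both vanish. From $\zeta=1$, we get $\zeta'=0$ and $t>1$. From $b\chi'=0$, we get $\chi=0$ or $b=0$. In the latter case, $\partial_tb=0$, because $b\ge0$. In either case, $\partial_tG=2t>0$.

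Hence all critical points have $\eta=0$, where $\partial_tG=2t-\partial_tb$. By Lemma 4.4, the critical points over $\Delta$ are exactly
$$\big(p(m),t(m),e(m)\big),\qquad m\in M.$$

At these points, $\partial_tb=2t>0$, which forces $b>0$. So the coefficient $c=1-\zeta-b\chi'(0)$ is positive. Near these points, (6) reads
$$(\partial_tG,\nabla_\eta G)=(-\rho,\ 2c\,\eta)+O(|\eta|^2).$$
Since $p|_{M^+}$ is transversal to $\Delta_I^\circ$, the restriction of $\rho$ to $p^{-1}(\Delta_I^\circ)$ has $0$ as a regular value. This proves (ii) and (iii).

In case (C1), the estimate for $p$ was obtained after Lemma 4.3. In case (C2), Lemma 4.3(d) gives $\partial_t\rho<0$ on $L$. The Hessian in $(t,\eta)$ is $\operatorname{diag}(-\partial_t\rho,\,2c\,\mathrm{Id})$, which is then positive definite.

Finally, multiply $G-|z|^2$ by a compactly supported function of $\alpha$ which equals $1$ near $\Delta$. This gives (i) and changes nothing near $\Delta$. $\square$

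## 5. Examples and Consequences

We first disregard the faces.

**Corollary 5.1.** Let $n\ge2k+1$. A compact smooth $(k-1)$-manifold $N$ is diffeomorphic to the substationary set of a regular coercive problem, with corners rounded, if and only if $N$ is stably parallelizable and $\partial N\ne\emptyset$.

**Proof.** Degree one implies that the faces are nonempty, which gives necessity.

For the converse, choose a component of $N$ with boundary. If $k=2$, identify it with $\Delta$. If $k\ge3$, form its boundary connected sum with $\Delta$ at an interior point of the face $\alpha_k=0$. Assign all remaining boundary to the $k$th face. The resulting manifold $M$ becomes $N$ when corners are rounded. Since $M_{\{k\}}$ is a single point, $M$ has degree one, and Theorem 3.2 applies. $\square$

**Example 5.1.** Let $n\ge2k+1$, and consider regular coercive problems with compact $\mathcal S$.

(a) For $k=2$, the possible sets are the finite disjoint unions of circles and arcs in which an odd number of arcs join $\mathcal S_{\{1\}}$ to $\mathcal S_{\{2\}}$. A connected $\mathcal S$ is therefore an arc, in agreement with Remark 3.1 of Ref. 8. Without coercivity, a single circle occurs, by Theorem 3.1(a).

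(b) For $k=3$ and $k=4$, the possible manifolds are exactly the compact orientable surfaces and $3$-manifolds, respectively, with nonempty boundary. A punctured torus occurs, whereas a Möbius band does not.

(c) For $k=5$, orientability no longer suffices. The complex projective plane minus an open ball does not occur, since its second Stiefel–Whitney class is nonzero.

(d) Every finite connected complex of dimension $m$ is homotopy equivalent to some $\mathcal S$ once $k\ge2m+2$. It suffices to take a smooth regular neighborhood of the complex in $\mathbb R^{k-1}$. By (C2), a deformation retract of $\mathcal S$ can be made to consist of local Pareto points.

**Example 5.2.** If $M$ is a suitable hypersurface in $\Delta\times\mathbb R$, there are no sheets to separate, and fewer variables suffice. Let $c_1,c_2,c_3\in\mathbb R^2$ be the vertices of an equilateral triangle inscribed in the unit circle, and identify $\Delta$ with this triangle. On $\mathbb R^2\times\mathbb R$, consider the coercive quartic objectives
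$$f_i(\beta,t)=|\beta-c_i|^2+\varepsilon\big(\tfrac14t^4-\tfrac32t^2+3t-10\,t|\beta|^2+|\beta|^4\big),\qquad i=1,2,3.$$
The substationary points are given by
$$t^3-3t+3=10|\beta|^2,\qquad \big(1+\varepsilon(2|\beta|^2-10t)\big)\beta=\alpha\in\Delta.\tag{7}$$

The first equation describes a surface of revolution which is diffeomorphic to a plane. On it, $2|\beta|^2-10t$ is bounded below. Hence the solutions of (7) are uniformly bounded for small $\varepsilon\ge0$.

The cubic has the critical values $1$ and $5$. The critical values of $10|\beta|^2$ on the interior, edges, and vertices of $\Delta$ are $0$, $5/2$, and $10$. So (7) is face-regular at $\varepsilon=0$.

For $\varepsilon=0$, consider a direction in which $\Delta$ has radius $R\in[1/2,1]$. The admissible values of $t$ form one interval if $R^2\ge1/2$, and two intervals otherwise. The second case occurs on three arcs of directions. By Lemma 2.1, for small $\varepsilon>0$ the problem is regular and $\mathcal S$ is a triangle with three holes.

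We turn to subdivision. For an iteration scheme $g$, the selection step of Ref. 8 retains the boxes which meet the image of the current covering under $g$.

**Proposition 5.1.** Let $\mathcal S$ be a compact manifold with corners such that $H^m(\mathcal S;\mathbb Z)\ne0$ for some $m\ge1$. Let $Q\supset\mathcal S$ be compact and convex, and let $g:Q\to Q$ be continuous and fix $\mathcal S$ pointwise. Then all coverings generated from $Q$ by subdivision with $g$ contain
$$A=\bigcap_{\nu\ge0}g^\nu(Q),$$
and $A\setminus\mathcal S$ has topological dimension at least $m+1$.

**Proof.** By compactness, $g(A)=A$. Hence, by induction, no box meeting $A$ is removed.

The inclusion $\mathcal S\subset g^\nu(Q)$ factors through the contractible set $Q$, by means of $g^\nu$. By continuity of Čech cohomology, the restriction $\check H^m(A)\to\check H^m(\mathcal S)$ is zero. The exact sequence of the pair gives
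$$H^{m+1}_c(A\setminus\mathcal S)=\check H^{m+1}(A,\mathcal S)\ne0,$$
which implies the bound on the dimension. $\square$

**Example 5.3.** Let $k\ge3$ and $n\ge2k+1$. Theorem 3.2(b) and the proof of Corollary 5.1 give a regular polynomial problem whose substationary set is homeomorphic to the connected manifold $S^{k-2}\times[0,1]$.

Let $q(x)$ be the element of least norm in the convex hull of the gradients. It is continuous (Ref. 21), and $\langle x,q(x)\rangle>0$ for large $|x|$. So, for a large ball $Q$ and a small constant $h>0$, the descent scheme $g(x)=x-hq(x)$ maps $Q$ into itself.

By Proposition 5.1, the coverings retain forever a set of points which are not substationary, and this set has dimension at least $k-1=\dim\mathcal S$. The same holds after every sufficiently $C^2$-small perturbation on $Q$. Thus, the conclusion of Corollary 3.2 in Ref. 8 fails for this scheme, and for any other single continuous scheme $Q\to Q$ fixing $\mathcal S$. We make no claim about discontinuous stepsize rules or about the combination of several schemes.

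## 6. Conclusions

For regular problems with $k$ objectives and at least $2k+1$ variables, we have determined all compact substationary sets, together with the faces given by the subproblems. Stable parallelizability is the only restriction in general, and coercivity adds one condition on a degree. For $k\ge3$, a numerical method for nonconvex problems therefore cannot infer from connectedness that this set is a simplex, or even contractible.

Regular problems are already typical for $n\ge2k-3$, and the range $2k-3\le n\le2k$ is not covered by our construction. It also remains to be determined how the global Pareto set can be situated within a prescribed substationary set.

## References

1. Smale, S., *Global Analysis and Economics I: Pareto Optimum and a Generalization of Morse Theory*, Dynamical Systems, Edited by M. M. Peixoto, Academic Press, New York, NY, pp. 531–544, 1973.
2. De Melo, W., *On the Structure of the Pareto Set of Generic Mappings*, Boletim da Sociedade Brasileira de Matemática, Vol. 7, pp. 121–126, 1976.
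3. Hillermeier, C., *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*, Birkhäuser, Basel, Switzerland, 2001.
4. Lovison, A., and Pecci, F., *Hierarchical Stratification of Pareto Sets*, arXiv:1407.1755, 2014.
5. Gebken, B., Peitz, S., and Dellnitz, M., *On the Hierarchical Structure of Pareto Critical Sets*, Journal of Global Optimization, Vol. 73, pp. 891–913, 2019.
6. Peleg, B., *Topological Properties of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 35, pp. 531–536, 1972.
7. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., and Teramoto, H., *Topology of Pareto Sets of Strongly Convex Problems*, SIAM Journal on Optimization, Vol. 30, pp. 2659–2686, 2020.
8. Dellnitz, M., Schütze, O., and Hestermeyer, T., *Covering Pareto Sets by Multilevel Subdivision Techniques*, Journal of Optimization Theory and Applications, Vol. 124, pp. 113–136, 2005.
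9. Peitz, S., and Dellnitz, M., *Gradient-Based Multiobjective Optimization with Uncertainties*, arXiv:1612.03815, 2016.
10. Gebken, B., and Peitz, S., *Inverse Multiobjective Optimization: Inferring Decision Criteria from Data*, Journal of Global Optimization, Vol. 80, pp. 3–29, 2021.
11. Latour, F., *Transversales Lagrangiennes, Périodicité de Bott et Formes Génératrices pour une Immersion Lagrangienne dans un Cotangent*, Annales Scientifiques de l'École Normale Supérieure, Vol. 24, pp. 3–55, 1991.
12. Eliashberg, Y., and Gromov, M., *Lagrangian Intersection Theory: Finite-Dimensional Approach*, American Mathematical Society Translations, Series 2, Vol. 186, pp. 27–118, 1998.
13. Bourgeois, F., Sabloff, J. M., and Traynor, L., *Lagrangian Cobordisms via Generating Families: Construction and Geography*, Algebraic and Geometric Topology, Vol. 15, pp. 2439–2477, 2015.
14. Laudenbach, F., *A Proof of Morse's Theorem about the Cancellation of Critical Points*, Comptes Rendus Mathématique, Vol. 351, pp. 483–488, 2013.
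15. Poénaru, V., *Sur la Théorie des Immersions*, Topology, Vol. 1, pp. 81–100, 1962.
16. Phillips, A., *Submersions of Open Manifolds*, Topology, Vol. 6, pp. 171–206, 1967.
17. Eliashberg, Y., and Mishachev, N., *Introduction to the h-Principle*, American Mathematical Society, Providence, Rhode Island, 2002.
18. Jänich, K., *On the Classification of O(n)-Manifolds*, Mathematische Annalen, Vol. 176, pp. 53–76, 1968.
19. Wall, C. T. C., *Differential Topology*, Cambridge University Press, Cambridge, UK, 2016.
20. Amann, H., *A Note on Degree Theory for Gradient Mappings*, Proceedings of the American Mathematical Society, Vol. 85, pp. 591–595, 1982.
21. Fliege, J., and Svaiter, B. F., *Steepest Descent Methods for Multicriteria Optimization*, Mathematical Methods of Operations Research, Vol. 51, pp. 479–494, 2000.
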